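# The Parametric Dictionary Sampler of Chaspari et al. Is Not Uniformly Ergodic: A Short Disproof and Corrected Convergence Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chaspari, Tsiartas, Tsilifis and Narayanan introduced a Metropolis–Hastings-within-Gibbs sampler for parametric dictionaries, and their main theorem states that it is uniformly ergodic. That theorem has no proof, simple or otherwise, because it is false. Whenever fewer atoms are selected than the dictionary contains, the worst-case total variation distance to the posterior equals one after every number of iterations. The disproof takes one covariance identity and one property of the Wishart distribution. We then prove replacements for unit-norm atoms sampled with replacement. The unmodified chain has an $L^2$ spectral gap, converges from every initial state, and converges geometrically from almost every initial state. Uniform ergodicity holds if the atom parameters and coefficients are confined to compact sets, or if one independence step is added to each iteration.**

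***Index Terms*—Dictionary learning, Markov chain Monte Carlo, uniform ergodicity, geometric ergodicity, spectral gap.**

## I. Introduction

Sparse models describe a signal by a few atoms from a large dictionary. In a parametric dictionary, each atom is a known function of a short parameter vector. Chaspari *et al.* [1] place a hierarchical prior on these vectors and explore the posterior with Markov chain Monte Carlo (MCMC), combining Gibbs updates with one Metropolis–Hastings (MH) update.

Their convergence guarantee [1, Theorem 6.3] is uniform ergodicity. This would mean that a single burn-in length suffices for all initial states. We show that no such length exists, and we establish guarantees that do hold.

### Related Work

The argument in [1] rests on a theorem of Jones *et al.* [2] that transfers uniform ergodicity from a Gibbs sampler to its MH variant. We know of no other proof and no earlier correction. Papaspiliopoulos and Roberts [3] distinguish uniform from geometric ergodicity in hierarchical models by studying chains started far in the tails. Our disproof takes the same viewpoint.

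Gibbs updates were treated as orthogonal projections by Amit [4]. The telescoping bound that we use for products of projections is due to Badea *et al.* [5], and was applied to Gibbs samplers by Chlebicka *et al.* [6]. Kwon *et al.* [7] allow MH updates that satisfy a uniform contraction condition. We do not need that condition, because here the Gibbs updates alone produce a gap.

We also use the density comparison of Holley and Stroock [8], and we adapt the argument of Roberts and Rosenthal [9] for convergence from every state. The added independence step is a classical device [10], [11, Theorem 5].

### Contributions

We disprove Theorem 6.3 of [1] for all data and all admissible hyperparameters, assuming only that fewer atoms are selected than the dictionary contains (Theorem 4.2). For unit-norm atoms sampled with replacement, we prove a spectral gap for the unmodified sampler (Theorem 4.3) and uniform ergodicity for two modifications (Theorem 4.4). No lemma of [1] is used.

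Sections II and III specify the model and the chain. Section IV states the results, Sections V and VI discuss them, and Appendix A contains the proofs.

### Notation

The chains for different signals in [1] run separately, so we omit the signal index. We write $\|\mu-\nu\|_{\rm TV}=\sup_E|\mu(E)-\nu(E)|$ and $\Pi h=\int h\,d\Pi$. An unmarked norm of a function is the $L^2(\Pi)$ norm, and $\succeq$ is the positive semidefinite order. The positive constants $c,C$ may depend on the data and hyperparameters and may change from line to line.

## II. Problem Formulation

Fix a signal $x\in\mathbb R^P$, integers $1\le L<K$, and a measurable map $\phi:\mathbb R^Q\to\mathbb R^P$ with $\|\phi(\theta)\|_2=1$. The state is $y=(z,s,\pi,\gamma,\theta,g,G)$. It consists of $L$ atom indices, their coefficients, the selection probabilities, the noise precision, $K$ atom parameters, their means, and their common precision matrix.

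Let $\Pi_0$ be the hierarchical law

$$
\begin{aligned}
&\pi\sim\mathrm{Dirichlet}(\alpha), && \Pr(z_l=k\mid\pi)=\pi_k,\\
&s_l\sim N(\mu_l,\gamma_s^{-1}), && \gamma\sim\mathrm{Gamma}(a,f),\\
&g_k\sim N(g_0,G_0^{-1}), && G\sim\mathrm{Wishart}(\nu_0,R_0),\\
&\theta_k\mid g,G\sim N(g_k,G^{-1}),
\end{aligned}
$$

with all draws otherwise independent. Here $\alpha_k,\gamma_s,a,f>0$, $\nu_0>Q-1$, $f$ is a rate, and $G_0,R_0$ are positive definite. The posterior is

$$
\Pi(dy)=Z^{-1}e^{-\gamma r^2/2}\,\Pi_0(dy),\qquad r=\Big\|x-\sum_{l=1}^L s_l\phi(\theta_{z_l})\Big\|_2, \tag{1}
$$

where $0<Z\le1$. The power of $\gamma$ in the likelihood has been absorbed into $a$. For prior shape $e$, the Gaussian likelihood gives $a=e+P/2$, while Table II of [1] uses $a=e+1/2$. Our results cover both.

## III. Inference with MCMC Sampling

Let $\mathcal I=\{z_1,\dots,z_L\}$ be the set of selected atoms. One iteration of Algorithm 1 of [1] consists of the following steps.

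1. Draw $z_1,\dots,z_L$ in turn from their full conditionals.
2. Draw $s_1,\dots,s_L$ in turn from their normal full conditionals.
3. Draw $\theta_k\sim N(g_k,G^{-1})$ for each $k\notin\mathcal I$.
4. Draw each $g_k\sim N\big(A(G\theta_k+G_0g_0),A\big)$, where $A=(G+G_0)^{-1}$.
5. Draw $G\sim\mathrm{Wishart}(\nu_0+K,\Psi^{-1})$, where $\Psi=R_0^{-1}+\sum_k d_kd_k^T$ and $d_k=\theta_k-g_k$.
6. Draw $\pi$ from its Dirichlet full conditional.
7. Draw $\gamma\sim\mathrm{Gamma}(a,f+r^2/2)$.
8. Update $\theta_{\mathcal I}=(\theta_k)_{k\in\mathcal I}$ by MH. The proposal is a Student-t density $q$ of fixed scale, whose location is a measurable function of the other variables (the conditional mode in [1]).

The covariance in step 3 follows equation (11) and Table I of [1]. That algorithm also stores a noise vector, which enters none of the other updates in its Table II. We omit it. Restoring a coordinate cannot decrease total variation distance, so the disproof applies to the full state as well.

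Let $\mathcal P$ be the transition kernel, and let $Y^{(m)}$ be the chain. Steps 1–7 comprise $B=2L+5$ Gibbs updates $P_1,\dots,P_B$. Each is a conditional expectation, and hence an orthogonal projection in $L^2(\Pi)$. For step 3, the conditioning is on $z,s,\pi,\gamma,g,G$ and $\theta_{\mathcal I}$. Thus $\mathcal P=P_1\cdots P_BH$, where the MH kernel $H$ preserves $\Pi$.

## IV. MCMC Convergence for the Dictionary Sampler

*Definition 4.1 (Uniform Ergodicity):* The chain is uniformly ergodic if $\sup_y\|\mathcal P^m(y,\cdot)-\Pi\|_{\rm TV}\to0$ as $m\to\infty$.

We first collect the published facts that we use. The disproof needs only (a).

*Theorem 4.1 (Standard Results):*

(a) If $W\sim\mathrm{Wishart}(\nu,\Psi^{-1})$ is $Q\times Q$, then $\Psi_{ii}/(W^{-1})_{ii}\sim\chi^2_{\nu-Q+1}$ [12, Sec. 3.2].

(b) The inequality $\operatorname{Var}h(X)\le\kappa\sum_iE\operatorname{Var}(h(X)\mid X_{-i})$ holds with $\kappa=1$ if the components of $X$ are independent [13, Theorem 3.1]. If $X$ is a nondegenerate Gaussian vector, it holds with $\kappa$ equal to the condition number of the precision matrix [4, Theorem 1].

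(c) Let $T$ be reversible with respect to its unique invariant law. Suppose that $TU\le\lambda U+b1_S$ for some finite function $U\ge1$ and constants $\lambda<1$, $b<\infty$. Suppose also that $T(y,\cdot)\ge\epsilon\nu$ on $S$, where $\epsilon>0$ and $\nu$ is a probability measure. Then $\operatorname{Var}h\le C\langle h,h-Th\rangle$ for all square-integrable $h$ [14, Theorem 1].

(d) Let $T$ be irreducible and aperiodic with invariant law $\Pi$, and suppose that its norm on mean-zero functions in $L^2(\Pi)$ is less than one. Then the chain converges in total variation at a geometric rate from $\Pi$-almost every state [15, Theorem 1.3]. The stationary chain satisfies the central limit theorem for every $h\in L^2(\Pi)$ [16].

(e) If $T$ preserves $\Pi$ and $T^j(y,\cdot)\ge\epsilon\nu$ for all $y$ and some probability measure $\nu$, then $\|T^m(y,\cdot)-\Pi\|_{\rm TV}\le(1-\epsilon)^{\lfloor m/j\rfloor}$ [17, Theorem 16.2.4].

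Lemma 4.1 shows that a large prior variance can shrink only gradually, and Theorem 4.2 deduces that uniform ergodicity fails. Lemmas 4.2 and 4.3 give the variance inequality behind Theorem 4.3. Theorem 4.4 recovers uniformity. All statements are made in the setting of Sections II and III, and we put

$$
V(y)=(G^{-1})_{11},\qquad n=\nu_0+K-Q+1>K.
$$

*Lemma 4.1 (Slow Decrease of the Variance):* For every state $y$ and every $t>0$,

$$
\mathcal P\big(y,\{V\le tV(y)\}\big)\le\sqrt{nt}.
$$

*Theorem 4.2 (Failure of Uniform Ergodicity):* For every $y$, $m\ge1$ and $v>0$,

$$
\|\mathcal P^m(y,\cdot)-\Pi\|_{\rm TV}\ \ge\ \Pi(V\le v)-\left(\frac{(16n)^m\,v}{V(y)}\right)^{1/4}. \tag{2}
$$

Consequently $\sup_y\|\mathcal P^m(y,\cdot)-\Pi\|_{\rm TV}=1$ for every $m$, and Theorem 6.3 of [1] is false.

*Lemma 4.2 (Normal–Wishart Inequality):* Let $G\sim\mathrm{Wishart}(\nu_0,R_0)$, and given $G$ let $d_1,\dots,d_K$ be independent $N(0,G^{-1})$ vectors. Then, for all square-integrable $h$,

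$$
\operatorname{Var}h(G)\le C\,E\operatorname{Var}(h(G)\mid d_1,\dots,d_K).
$$

*Lemma 4.3 (Posterior Variance Inequality):* For all $h\in L^2(\Pi)$,

$$
\|h-\Pi h\|\le C\max_{j\le B}\|h-P_jh\|.
$$

*Theorem 4.3 (Convergence of the Unmodified Sampler):*

(i) There is $\rho<1$ such that $\|\mathcal Ph\|\le\rho\|h\|$ for all $h\in L^2(\Pi)$ with $\Pi h=0$.

(ii) For every $y$, $\|\mathcal P^m(y,\cdot)-\Pi\|_{\rm TV}\to0$.

(iii) There is $\rho_1<1$ such that, for $\Pi$-almost every $y$, this distance is at most $C(y)\rho_1^m$ with $C(y)<\infty$.

(iv) For every $h\in L^2(\Pi)$ and every initial state, $N^{-1/2}\sum_{m=1}^N(h(Y^{(m)})-\Pi h)$ has a centered, possibly degenerate, normal limit in distribution.

*Theorem 4.4 (Uniform Ergodicity After Modification):* Each of the following chains is uniformly ergodic.

(i) Condition $\Pi$ on $\theta_k\in\Theta$ and $s_l\in\Sigma$ for all $k,l$, where $\Theta\subset\mathbb R^Q$ and $\Sigma\subset\mathbb R$ are compact and have positive volume. Run steps 1–8 for this target, with steps 2 and 3 truncated accordingly and the proposal location in $\Theta^{|\mathcal I|}$.

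(ii) Keep the target $\Pi$. After step 8, make one independence MH update of the whole state with proposal $\Pi_0$. The distance to $\Pi$ after $m$ iterations is then at most $(1-Z)^m$.

## V. Discussion

The proof of Theorem 6.3 in [1] fails at its first step, which asserts that the Gibbs updates are minorisable because their distributions are standard. A minorization must hold uniformly in the conditioning variables. The laws $N(g_k,G^{-1})$ in step 3 have no common nonzero lower bound, since each bounded set loses all its mass as $\|g_k\|_2\to\infty$.

Theorem 4.2 shows that no other argument can fill this gap. By (2), the burn-in must grow at least logarithmically in $V(y)$. Removing a null set of initial states does not help, because $\{V>v\}$ has positive posterior probability for every $v$.

The disproof uses only steps 3–5, the existence of an unselected atom, and the fact that no other step changes $G$. It therefore also applies to arbitrary $\phi$, to sampling without replacement, and to an exact Gibbs draw in step 8.

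The positive results are narrower. They concern unit-norm atoms sampled with replacement, and they do not give practical numerical rates. On the exceptional null set in Theorem 4.3(iii), we prove convergence but no rate. Nothing here contradicts the experiments reported in [1].

## VI. Conclusion

The sampler of [1] is not uniformly ergodic when $L<K$. For unit-norm atoms sampled with replacement, it nevertheless converges and satisfies the central limit theorem from every initial state. Either modification in Theorem 4.4 supplies a burn-in length valid for all initial states.

## Appendix A
## Proofs of the Convergence Results

*Proof of Lemma 4.1:* Condition on steps 1 and 2, and choose $k\notin\mathcal I$, which is possible because $L<K$. Steps 3 and 4 produce

$$
d_k=(I-AG)(\theta_k-g_0)+\eta,
$$

where $\theta_k\sim N(g_k,G^{-1})$ and $\eta\sim N(0,A)$ are independent, and $g_k,G$ are the old values. Hence $d_k$ is Gaussian with covariance

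$$
\begin{aligned}
(I-AG)G^{-1}(I-GA)+A&=G^{-1}-A+AGA\\
&=\tfrac34G^{-1}+\big(\tfrac12G^{-1}-A\big)G\big(\tfrac12G^{-1}-A\big)\\
&\succeq\tfrac34G^{-1}.
\end{aligned}
$$

Its first coordinate $d_{k1}$ therefore has variance at least $\frac34V(y)$, and so has a density bounded by $1/(2\sqrt{V(y)})$.

By Theorem 4.1(a), step 5 gives the new value $V'=\Psi_{11}/\chi\ge d_{k1}^2/\chi$, where $\chi\sim\chi_n^2$ is independent of the preceding draws. Steps 6–8 do not change it. Thus

$$
\Pr\big(V'\le tV(y)\big)\le\Pr\Big(|d_{k1}|\le\sqrt{tV(y)\chi}\Big)\le E\sqrt{t\chi}\le\sqrt{nt}.\qquad\blacksquare
$$

*Proof of Theorem 4.2:* Lemma 4.1 gives

$$
E\big[(V(y)/V')^{1/4}\big]\le\int_0^\infty\min\{1,\sqrt n\,u^{-2}\}\,du=(16n)^{1/4}.
$$

Iterating, $E\big[V(Y^{(m)})^{-1/4}\big]\le\big((16n)^m/V(y)\big)^{1/4}$. Markov's inequality bounds $\mathcal P^m(y,\{V\le v\})$ by the last term of (2), which proves (2). For the final claim, let $V(y)\to\infty$ and then $v\to\infty$. ■

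*Proof of Lemma 4.2:* Let $T$ draw $d=(d_1,\dots,d_K)$ given $G$, and then $G'\sim\mathrm{Wishart}(\nu_0+K,\Psi^{-1})$ given $d$. This kernel is reversible and has a positive density, so its invariant law is unique. Moreover, $\langle h,h-Th\rangle=E\operatorname{Var}(h\mid d)$. It suffices to check the two conditions of Theorem 4.1(c).

Put $v_i=(G^{-1})_{ii}$. By Theorem 4.1(a),

$$
v_i'\overset{d}{=}\frac{(R_0^{-1})_{ii}+v_i\chi_K^2}{\chi_n^2},
$$

with independent chi-square variables. Since $n>K$, we have $E\log(\chi_K^2/\chi_n^2)<0$. Differentiating at $\beta=0$ shows that $\lambda=E[(\chi_K^2/\chi_n^2)^\beta]<1$ for some small $\beta\in(0,1)$.

Let $U=1+\sum_iv_i^\beta$. Subadditivity of $u\mapsto u^\beta$ gives $TU\le\lambda U+b$ for some finite $b$. Hence

$$
TU\le\tfrac{1+\lambda}{2}U+b1_S,\qquad S=\{U\le 2b/(1-\lambda)\}.
$$

On $S$, the mean of $\operatorname{tr}\Psi$ is bounded. So there is a fixed $t$ such that $R_0^{-1}\preceq\Psi\preceq tI$ with probability at least $1/2$. For such $\Psi$, the density of $G'$ is at least

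$$
c\,(\det G')^{(\nu_0+K-Q-1)/2}e^{-t\operatorname{tr}G'/2}.
$$

This is the required minorization. ■

*Proof of Lemma 4.3:* Write $\delta=\max_j\|h-P_jh\|$, which is unchanged when a constant is added to $h$. We restrict to a set on which $\Pi$ is comparable to a product law, and then remove the variables in turn.

*Step 1: Localization.* Let $\mathcal F$ be a $\sigma$-field and $\bar h=E[h\mid\mathcal F]$. Suppose that $D\in\mathcal F$ and $\Pi(F\mid\mathcal F)\ge c$ on $D$. Then $c\|\bar h1_D\|^2\le\|\bar h1_{D\cap F}\|^2$, so

$$
\|h1_D\|\le C\big(\|h1_{D\cap F}\|+\|(h-\bar h)1_D\|\big). \tag{3}
$$

We apply (3) three times, taking $D$ to be the intersection of the events already used.

- Condition on everything except $\gamma$, and use $F_1=\{\gamma\le1\}$. The rate in step 7 is at least $f$, so $F_1$ has conditional probability at least $c$.
- Condition on everything except $s$, and use $F_2=\{\max_l|s_l|\le1\}$. On $F_1$, the conditional law of $s$ is Gaussian with bounded mean, and its precision has eigenvalues in $[\gamma_s,\gamma_s+L]$. Thus $F_2$ has conditional probability at least $c$. By Theorem 4.1(b), the last term of (3) is at most $C\delta$.
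- Condition on everything except $\pi$, and use $F_3=\{\min_k\pi_k\ge1/(2K)\}$. Only finitely many Dirichlet laws occur, and each gives $F_3$ positive mass.

In the first and third cases, the last term of (3) is at most $\delta$ by definition. With $F_*=F_1\cap F_2\cap F_3$, we obtain

$$
\|h\|\le C\big(\|h1_{F_*}\|+\delta\big). \tag{4}
$$

*Step 2: Comparison.* Let $M$ be the probability law on $F_*$ under which $z_1,\dots,z_L,s_1,\dots,s_L,\pi,\gamma$ and the block $(\theta,g,G)$ are independent, with the following marginals. The $z_l$, $s_l$ and $\pi$ are uniform on their ranges in $F_*$. The variable $\gamma$ is $\mathrm{Gamma}(a,f)$ conditioned on $\gamma\le1$. The block $(\theta,g,G)$ has its law under $\Pi_0$.

On $F_*$ we have $r\le\|x\|_2+L$, so (1) gives $c\le d\Pi/dM\le C$ there. By (4), applied to $h-E_Mh$, it remains to prove that $\operatorname{Var}_Mh\le C\delta^2$.

From now on, expectations are taken under $M$, and $u\approx u'$ means $\|u-u'\|_{L^2(M)}\le C\delta$. The comparison gives $h\approx P_jh$ for every $j$. We repeatedly use the fact that conditional expectation is the best $L^2$ approximation by a function of the conditioning variables.

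*Step 3: Removing $z,s,\pi,\gamma$ and $\theta$.* The independent case of Theorem 4.1(b), applied given $(\theta,g,G)$, yields

$$
h\approx h_1:=E[h\mid\theta,g,G].
$$

Fix $k$. The event $\{k\notin\mathcal I\}$ has positive probability and is independent of $(\theta,g,G)$. On this event, the function $P_jh$ belonging to step 3 of the sampler does not involve $\theta_k$. Since $h_1\approx P_jh$, it follows that

$$
E\operatorname{Var}(h_1\mid\theta_{-k},g,G)\le C\delta^2.
$$

The $\theta_k$ are independent given $(g,G)$, so Theorem 4.1(b) gives $h_1\approx h_2:=E[h_1\mid g,G]$.

*Step 4: Removing $G$.* The update of $G$ shows that $h_2$ is within $C\delta$ of a function not involving $G$. Averaging that function over the independent variables $z,s,\pi,\gamma$ gives $E\operatorname{Var}(h_2\mid\theta,g)\le C\delta^2$.

Conditioning on $(\theta,g)$ is the same as conditioning on $(d,g)$, where $d=\theta-g$. Also, $(G,d)$ is independent of $g$. Lemma 4.2, applied for each fixed $g$, therefore gives $h_2\approx h_3:=E[h_2\mid g]$.

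*Step 5: Removing $g$.* In the same way, the update of $g$ gives $E\operatorname{Var}(h_3\mid\theta,G)\le C\delta^2$. Given $G$, the vector $(\theta,g)$ is a nondegenerate Gaussian. Let $\kappa(G)<\infty$ be the condition number of its precision.

The function $h_3$ depends only on $g$, which has $KQ$ coordinates and is independent of $G$. Theorem 4.1(b) thus gives

$$
\kappa(G)^{-1}\operatorname{Var}h_3\le KQ\;E\big[\operatorname{Var}(h_3\mid\theta,G)\mid G\big].
$$

Average over $G$. Since $E[\kappa(G)^{-1}]>0$, we get $\operatorname{Var}h_3\le C\delta^2$. Finally, $h\approx h_3$, so $\operatorname{Var}_Mh\le C\delta^2$. ■

*Proof of Theorem 4.3:* (i) Let $\Pi h=0$ and $u=Hh$, so that $\Pi u=0$ and $\|u\|\le\|h\|$. Put $u_{B+1}=u$ and $u_j=P_ju_{j+1}$. Then $u_1=\mathcal Ph$, and orthogonality gives

$$
\Delta:=\|u\|^2-\|u_1\|^2=\sum_{j=1}^B\|u_{j+1}-u_j\|^2.
$$

Since $u_j$ lies in the range of $P_j$, we have $\|u-P_ju\|\le\|u-u_j\|\le\sqrt{B\Delta}$. Lemma 4.3, with $C\ge1$, gives $\|u\|^2\le C^2B\Delta$. Hence

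$$
\|\mathcal Ph\|^2\le\Big(1-\frac1{C^2B}\Big)\|h\|^2.
$$

(ii) Part (i) gives total variation convergence from any initial law with a bounded density relative to $\Pi$. By truncation, the same holds for any absolutely continuous initial law. In an iteration whose MH proposal is accepted, every continuous coordinate is redrawn from a density. It therefore suffices to show that some proposal is accepted almost surely.

Let $\theta^\circ$ be the initial atom parameters. For $J\subset\{1,\dots,K\}$, define $\Pi_J$ by fixing $\theta_k=\theta_k^\circ$ for $k\in J$ in the density of $\Pi$ and normalizing. The normalizing integral is finite: the likelihood factor is at most one, each fixed normal factor is at most $(\det G)^{1/2}$, and $\det G$ has all positive moments.

Let $S_J$ consist of steps 1–7, with step 3 restricted to $k\notin\mathcal I\cup J$. This is a Gibbs sweep for $\Pi_J$, so it preserves $\Pi_J$. Let $\psi(y)<1$ be the rejection probability of step 8 at $y$. Let $N_J(y)$ be the probability, starting from $y$, that every proposal is rejected and no atom in $J$ is ever redrawn. Conditioning on the first iteration gives $N_J\le S_J(\psi N_J)$. Therefore

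$$
\Pi_JN_J\le\Pi_J(\psi N_J),
$$

which forces $N_J=0$ almost everywhere under $\Pi_J$.

If every proposal is rejected, the decreasing set of atoms not yet redrawn equals some fixed $J$ from some time $m\ge1$ onward. On the event that this set equals $J$ at time $m$, all other continuous coordinates have been drawn from densities. So the law of $Y^{(m)}$, restricted to that event, is absolutely continuous with respect to $\Pi_J$. Each of the countably many pairs $(m,J)$ thus contributes probability zero.

(iii), (iv) Part (ii) implies irreducibility and aperiodicity. Theorem 4.1(d) now gives (iii), together with the central limit theorem for the stationary chain. By (ii), the law of the trajectory from time $m$ onward approaches the stationary law in total variation as $m\to\infty$. For fixed $m$, the earlier terms vanish after division by $\sqrt N$. This proves (iv). ■

*Proof of Theorem 4.4:* (i) The mean in step 4 is $g_0+AG(\theta_k-g_0)$. The matrix $AG$ is a contraction for the norm $(u^TG_0u)^{1/2}$, and $A\preceq G_0^{-1}$. Since $\theta_k\in\Theta$, the new $g$ is tight uniformly in the starting state.

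For bounded $g$, the matrix $\Psi$ ranges over a compact set of positive definite matrices. Step 6 uses finitely many laws, and the rate in step 7 lies in a compact subinterval of $(0,\infty)$. Hence there is a compact product set $\mathcal C$ in the state space with $\mathcal P(y,\mathcal C)\ge1/2$ for all $y$.

Now take $y,y'\in\mathcal C$. An iteration from $y$ to $y'$ with an accepted proposal redraws each coordinate once, so its intermediate states lie in $\mathcal C$. The Gibbs densities along this path are bounded below, because their parameters range over compact sets and truncation only increases a density on its support. The accepted MH move has density

$$
\min\big\{q(\theta'_{\mathcal I}),\ q(\theta_{\mathcal I})\,p(\theta'_{\mathcal I})/p(\theta_{\mathcal I})\big\},
$$

where $p$ is the unnormalized conditional density. This is also bounded below, since $p$ and $q$ lie between positive constants on $\mathcal C$.

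Thus $\mathcal P^2(y,dy')\ge c1_{\mathcal C}(y')\,dy'$ for every $y$, where $dy'$ is the product of counting and Lebesgue measures. Apply Theorem 4.1(e).

(ii) Put $w=e^{-\gamma r^2/2}\le1$. The added step accepts $y'$ with probability $\min\{1,w(y')/w(y)\}\ge w(y')$. By (1), its kernel dominates $w\,\Pi_0=Z\,\Pi$ from every state, and so does the full iteration. Apply Theorem 4.1(e). ■
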